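\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\crit}{\mathrm{crit}_F}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][]{\noindent{\bf Proof #1:\;}}{\hfill$\Box$\medskip}

\title{Incremental Methods Without Synchronization in Nonconvex Optimization: a Sharp Condition on the Law of the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for asynchronous gradient methods with step size $\alpha$ and delays of order $m$ usually require the product $\alpha m$ to be small. We determine when this requirement can be dropped for an incremental method whose updates arrive after independent latencies $S$. In the smooth setting, and for latencies with a regular density, the usual delay term in the rate survives for arbitrarily large $\alpha m$ if and only if $\EE\cos(\omega S)\geq\kappa/(1+\omega^2)$ for some $\kappa>0$ and all $\omega$. Only $\alpha^2m$ then has to be small, and this cannot be removed. The condition holds for exponential latencies and for Pareto latencies of infinite mean, but fails for constant ones. In the nonsmooth definable setting it gives a rate as soon as $\alpha m^{2/3}$ is small, and convergence to critical points even though the sum of the step sizes over a typical delay does not vanish.
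\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Consider the finite sum problem
\begin{align}
F^*=\inf_{x\in\RR^p}F(x)>-\infty,\qquad F=\frac1n\sum_{i=1}^nf_i,
\end{align}
with Lipschitz, possibly nonconvex and nonsmooth, components. Pauwels \cite{pauwels} analysed a without replacement scheme for this problem in which workers may use outdated iterates, provided that they all synchronize at the end of each epoch. We study what happens when this barrier is removed.

The barrier keeps each outdated iterate close to the current one. Without it, the usual substitute is the condition $L\alpha m=O(1)$, where $L$ is the smoothness constant, $\alpha$ the step size and $m$ the typical delay. For nonsmooth problems it becomes $\alpha m\to0$. No analysis based on the size of the delays can avoid this condition: a constant delay leads, on a quadratic, to the equation $y'(t)=-L\alpha m\,y(t-1)$, which is unstable for $L\alpha m>\pi/2$. We show that beyond this threshold the outcome is decided by the shape of the delay distribution, and we identify the good shapes.

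\subsection{Problem setting}
Time is divided into \emph{rounds} $[r-1,r)$, $r\geq1$. Rounds only serve to index parameters: nobody waits at the end of one. In round $r$ a server sends $m_r$ jobs at the times $r-1+j/m_r$, $0\leq j<m_r$, each with step size $\alpha_r$. Jobs are numbered $k=0,1,\ldots$, and job $k$ has sending time $t_k$, step size $\eta_k$ and index $i_k$. Each $m_r$ is a multiple of $n$, and each \emph{epoch} $(i_{jn},\ldots,i_{jn+n-1})$ is an arbitrary fixed permutation of $\{1,\ldots,n\}$. Random reshuffling is covered by conditioning.

Job $k$ reads the current point $x_k$ and returns a direction $g_k$ after a latency $S_k$. The server applies it on arrival:
\begin{align}
x_k=x_0-\sum_{j<k}\eta_jg_j\one\{t_j+S_j\leq t_k\},\qquad g_k=d_{i_k}(x_k)+\xi_k.\label{eq:alg}
\end{align}
The $S_k$ are independent copies of a random variable $S>0$, so delays are of the order of $m_r$ updates. The optional noise $\xi_k$ is a function of $x_k$ and of a fresh independent seed, and is centered for each value of $x_k$. Taking $n=1$, this covers sampling with replacement. We assume $\|d_i\|\leq M$ and $\|g_k\|\leq M$, and we write $\Delta=F(x_0)-F^*$.

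\textbf{Smooth setting:} $d_i=\nabla f_i$ is $L$-Lipschitz. We put $D_i=\{\nabla f_i\}$.

\textbf{Nonsmooth setting:} $d_i$ is a measurable selection of a conservative field $D_i$ for $f_i$, bounded by $M$, and all $f_i$, $D_i$ are definable in one o-minimal structure (see Section \ref{sec:definable}).

\medskip
Our conditions on the latency are the following. The first is a regularity condition and the second is the essential one. Neither requires any moment.
\begin{assumption}\label{ass:reg}
$S$ has a $C^1$ density $\varphi$ on $[0,\infty)$, with $|\varphi'|\leq V\varphi$ for some $V>0$.
\end{assumption}
\begin{assumption}[Passivity]\label{ass:pass}
There is $\kappa>0$ such that $\EE\cos(\omega S)\geq\kappa/(1+\omega^2)$ for all $\omega\in\RR$.
\end{assumption}

\textbf{Passive laws:} A mixture of exponentials $\varphi(t)=\int\theta e^{-\theta t}\pi(d\theta)$ has $\EE\cos(\omega S)=\int\theta^2/(\theta^2+\omega^2)\,d\pi$, so it is passive with $\kappa=\int\min(1,\theta^2)d\pi$. Being log-convex, it satisfies Assumption \ref{ass:reg} if $\int\theta^2d\pi<\infty$. This includes the Pareto laws $\PP(S>t)=(1+t)^{-\nu}$ for every $\nu>0$.

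\textbf{Laws which are not passive:} For a constant, a uniform variable, or a sum of two independent exponentials, $\EE\cos(\omega S)$ changes sign.

\subsection{Contributions}
For constant parameters $\alpha,m$ and $N$ jobs, in the regime $L\alpha m\geq1$, we prove the following.
\begin{itemize}
\item In the smooth setting, passivity gives the rate $O(m/N+\alpha^2m)$ for the squared gradient norm (Theorem \ref{th:smooth}). The tolerable delay grows from $1/\alpha$ to $1/\alpha^2$.
\item If this estimate holds for a latency law, regular or not, then the law is passive (Theorem \ref{th:converse}). Moreover delays of order $1/\alpha^2$ are not tolerable, even for exponential latencies (Proposition \ref{prop:noise}).
\item In the nonsmooth setting, passivity gives the rate $O(m/N+\alpha m^{2/3})$ for a Goldstein type measure of stationarity (Theorem \ref{th:nonsmooth}). The exponents are the same for all definable problems, and the iterates need not be bounded.
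\end{itemize}
For vanishing step sizes and passive latencies with light tails, we recover the nonsmooth convergence result of \cite{pauwels} when $\alpha_rm_r$ tends to an arbitrary positive constant. An averaged version holds in a range where $\alpha_rm_r\to\infty$ (Theorem \ref{th:as}).

\subsection{Relation to existing literature}
Asynchronous incremental methods go back to \cite{nedic}. Sharp rates for smooth problems come from the perturbed iterate view \cite{mania,arjevani,stich,koloskova,mishchenko}. They contain the term $L\Delta m/N$, where $m$ is the delay or the number of workers, and use steps $O(1/(Lm))$. Individual delays may be very large if stale gradients are damped, dropped or clipped \cite{cohen,koloskova,mishchenko,erickson}; see also \cite{pure} for constant steps. Guarantees valid for arbitrary delay sequences cover constant delays and are therefore subject to the threshold above. Asymptotic results with unbounded delays \cite{borkar,zhou} or nonsmooth objectives \cite{kungurtsev,pauwels} rely on the distance between the stale and the current iterate tending to zero. We know of no earlier guarantee for the unmodified method on nonconvex problems when $\alpha m$ is large, nor of a necessary and sufficient condition on the law.

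Two existing ideas are close to ours. Mitliagkas et al.\ \cite{mitliagkas} observed that geometric staleness acts in expectation as momentum, and \cite{an} derived a corresponding diffusion approximation. Separately, Assumption \ref{ass:pass} is the strong positivity of a kernel used for deterministic Volterra equations \cite{maccamy,nohel}, in the line of Popov's frequency criterion. The energy estimates in Claims \ref{claim:energy} and \ref{claim:storage} adapt that technique. What we add is the analysis of the random algorithm uniformly in $\alpha m$, the converse, and the nonsmooth nonconvex case.

For the converse we prescribe a trajectory and interpolate a function through it, as in \cite{drori}. The nonsmooth part uses conservative fields \cite{bolte}, a definable selection argument in the spirit of \cite{kurdyka}, and the Lyapunov and Morse--Sard argument of \cite{benaim}. Quantitative results for the subgradient method without delays were obtained through Lipschitz stratifications in \cite{lai,chzhen}. They use other measures of progress, and their exponents depend on the function.

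\subsection{Preliminary results}
We use two kinds of schedules. A \emph{constant schedule} has $\alpha_r=\alpha$ and $m_r=m$. A \emph{polynomial schedule} has $\alpha_r\sim c_1r^{-a}$ and $m_r\sim c_2r^b$, with $c_1,c_2>0$ and $0<a\leq b$. With a polynomial schedule we always add the following assumption.
\begin{assumption}\label{ass:tail}
$\varphi$ is $C^2$ with $|\varphi''|\leq V\varphi$, and $\EE e^{\gamma_0S}<\infty$ for some $\gamma_0>0$.
\end{assumption}
Round $r$ consists of the jobs $k_r\leq k<k_{r+1}$. Within a round we drop the index $r$ and write $h=1/m$ and $\lambda=\alpha m$. We put $\|Z\|_q=(\EE\|Z\|^q)^{1/q}$. Constants $C$ may change from line to line. Unless stated otherwise they depend only on $V,\kappa,q$ for a constant schedule, and also on the law and the schedule for a polynomial one. Define
\begin{align*}
v(t)=\sum_{t_j<t}\eta_jg_j\varphi(t-t_j),\qquad u(t)=\sum_{t_j<t}\eta_jg_je^{-(t-t_j)},\qquad e_k=\frac{\|u_k\|^2+\|v_k\|^2}{\lambda},
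\end{align*}
where $u_k=u(t_k)$ and $v_k=v(t_k)$. The vector $-v$ plays the role of a velocity, and $e_k$ that of a kinetic energy. Let $\mathcal F_k$ be generated by the seeds of jobs $0,\ldots,k$ and the arrivals observed up to time $t_k$. The next three claims are proved in Appendix \ref{app:claims}.

\begin{claim}\label{claim:basic}
Under Assumption \ref{ass:reg}, for $q\geq2$ and $k_r\leq k<l\leq k_{r+1}$,
\begin{align}
&\|v_k\|\leq C\lambda M,\qquad\|v(t)-v_k\|\leq C\alpha M\quad\text{for }t\in[t_k,t_{k+1}],\label{eq:v}\\
&\Big\|\max_{k\leq j\leq l}\big\|x_j-x_k+h\textstyle\sum_{k\leq s<j}v_s\big\|\Big\|_q\leq C\alpha M\sqrt{l-k},\label{eq:path}\\
&\big\|\EE[x_{k+1}-x_k\mid\mathcal F_k]+hv_k\big\|_2\leq Ch\alpha M\sqrt m.\label{eq:drift}
\end{align}
In particular $\|x_l-x_k\|_q\leq C\alpha M(l-k)$.
\end{claim}

Passivity implies that the work done by the directions $g_k$ controls the kinetic energy.
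\begin{claim}\label{claim:energy}
Under Assumptions \ref{ass:reg} and \ref{ass:pass}, for a constant schedule and $N=mT$ with $T\geq1$ an integer,
\begin{align*}
\frac1N\sum_{k<N}e_k\leq C\Big(\frac1N\sum_{k<N}\langle g_k,v_k\rangle+V\alpha M^2\Big).
\end{align*}
\end{claim}

In turn, the kinetic energy controls stationarity. With $B(x,\rho)$ the closed ball, set
\begin{align*}
D^\rho(x)=\frac1n\sum_{i=1}^n\conv D_i(B(x,\rho)),\qquad\chi_L(x)=\inf_{\rho\geq0}\big\{L\rho+\dist(0,D^\rho(x))\big\}\leq M.
\end{align*}
In the smooth setting $D^\rho(x)\subset B(\nabla F(x),L\rho)$, hence $\chi_L=\|\nabla F\|$. In the nonsmooth setting $L>0$ is a free parameter.
\begin{claim}\label{claim:window}
Under Assumption \ref{ass:reg}, a round with $L\lambda\geq1$ can be split into deterministic intervals of jobs $I$ such that
\begin{align*}
\max_{k\in I}\chi_L(x_k)\leq C\Big(\frac L{|I|}\sum_{k\in I}e_k\Big)^{1/2}+\zeta_I,\qquad\|\zeta_I\|_q\leq CLM\alpha\sqrt{nm}\quad\text{for all }q\geq2.
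\end{align*}
\end{claim}

\section{Quantitative analysis in the smooth setting}
In this section the schedule is constant and $N=mT$ for an integer $T\geq1$.

\subsection{Passivity is sufficient}
\begin{theorem}\label{th:smooth}
Under Assumptions \ref{ass:reg} and \ref{ass:pass}, there is $C_*$, depending only on $V$ and $\kappa$, such that for every smooth problem and all $\alpha,m,T$ with $L\alpha m\geq1$,
\begin{align}
\frac1N\sum_{k<N}\EE\|\nabla F(x_k)\|^2\leq C_*\Big(\frac{L\Delta m}{N}+nL^2M^2\alpha^2m\Big).\label{eq:rate}
\end{align}
\end{theorem}

\subsection{Passivity is necessary}
\begin{theorem}\label{th:converse}
Let $S$ have any law on $(0,\infty)$. Suppose that \eqref{eq:rate} holds with some finite $C_*$ for all smooth problems with $n=1$, $p=3$, $\xi_k=0$, and all $\alpha,m,T$ with $L\alpha m\geq1$. Then $S$ satisfies Assumption \ref{ass:pass}.
\end{theorem}

The quantity $\alpha^2m$ has to be small even for exponential latencies.
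\begin{proposition}\label{prop:noise}
Let $n=p=1$, $F(x)=x^2/2$ for $|x|\leq1$ and $F(x)=|x|-1/2$ otherwise. Let $\xi_k=\pm2$ with equal probabilities, and let $S$ be exponential with mean $1$. There are absolute constants $c,m_0>0$ such that, for $\alpha\leq1/6$ and $m\geq m_0$,
\begin{align*}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\EE[F(x_k)-F^*]\geq c\min(1,\alpha^2m).
\end{align*}
\end{proposition}

\subsection{Discussion of the rates}
The step size $\alpha=\sqrt{\Delta/(nLM^2N)}$ ignores the delays, and for $n=1$ it is the textbook choice for SGD. If $m$ is large enough to violate the classical condition, \eqref{eq:rate} gives $O(L\Delta m/N)$ for this step. This is the delay term that \cite{stich,koloskova,mishchenko} obtain after shrinking the step to $O(1/(Lm))$.

Theorem \ref{th:converse} shows that the size of the latency is not what matters. A Pareto latency of infinite mean satisfies \eqref{eq:rate}, whereas the constant latency $1$ does not. The theorem concerns the uniform estimate; it does not say that a law which is not passive fails on every problem.

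\subsection{Proofs of the estimates}
\begin{proof}[of Theorem \ref{th:smooth}]
Let $A$ be the left side of \eqref{eq:rate}. The descent lemma and Claim \ref{claim:basic} give
\begin{align*}
h\,\EE\langle\nabla F(x_k),v_k\rangle\leq\EE F(x_k)-\EE F(x_{k+1})+Ch\alpha M\sqrt m\,\|\nabla F(x_k)\|_2+CL\alpha^2M^2.
\end{align*}
Summing, dividing by $T=hN$ and using the Cauchy--Schwarz inequality,
\begin{align}
\frac1N\sum_{k<N}\EE\langle\nabla F(x_k),v_k\rangle\leq\frac\Delta T+C\alpha M\sqrt{mA}+CLM^2\alpha^2m.\label{eq:work}
\end{align}
We now replace $\nabla F(x_k)$ by $g_k$. The noise has $\EE\langle\xi_k,v_k\rangle=0$. Let $b_k(i)=\langle\nabla f_i(x_k)-\nabla F(x_k),v_k\rangle$, and let $k'$ be the first job in the epoch of $k$. The terms $b_{k'}(i_k)$ sum to zero over that epoch. By Claim \ref{claim:basic} and $L\lambda\geq1$,
\begin{align*}
\EE|b_k(i_k)-b_{k'}(i_k)|\leq CL\lambda M\,\EE\|x_k-x_{k'}\|+2M\,\EE\|v_k-v_{k'}\|\leq CnLM^2\alpha^2m.
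\end{align*}
Since $\alpha M^2\leq LM^2\alpha^2m$, inequality \eqref{eq:work} and Claim \ref{claim:energy} yield
\begin{align*}
\frac1N\sum_{k<N}\EE e_k\leq C\Big(\frac\Delta T+\alpha M\sqrt{mA}+nLM^2\alpha^2m\Big).
\end{align*}
On the other hand, squaring and averaging Claim \ref{claim:window} gives
\begin{align}
\frac1N\sum_{k<N}\EE\chi_L(x_k)^2\leq\frac{CL}N\sum_{k<N}\EE e_k+CnL^2M^2\alpha^2m.\label{eq:chi}
\end{align}
Hence $A\leq C(L\Delta/T+nL^2M^2\alpha^2m)+CLM\alpha\sqrt{mA}$. The last term is at most $A/2+CL^2M^2\alpha^2m$, and the result follows.
\end{proof}

\begin{proof}[of Theorem \ref{th:converse}]
We make the iterates follow a helix along which the gradient has norm at least one while the objective hardly decreases. In this proof $C$ denotes absolute constants.

Let $K(\omega)=\EE e^{-\ii\omega S}$, suppose that Assumption \ref{ass:pass} fails, and fix $\epsilon\in(0,1)$. There are $\omega,\sigma>0$ with
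\begin{align*}
|\mathrm{Re}\,K(\omega)|\leq\sigma^2,\qquad(1+\omega)\sigma\leq\epsilon.
\end{align*}
Indeed, if $\mathrm{Re}\,K$ has a zero, take it as $\omega$ and choose $\sigma$ small. Otherwise $(1+\omega^2)\mathrm{Re}\,K(\omega)$ is positive with infimum $0$, and we take $\sigma^2=\mathrm{Re}\,K(\omega)$ for a suitable $\omega$.

\emph{The trajectory.} Choose $0<s_0<s_1$ with $\PP(S\leq s_0)\geq1/2$ and $\PP(S>s_1-s_0)\leq\sigma^2$. Identify $\RR^3$ with $\mathbb C\times\RR$. Let $G=(G_1,G_2)$ vanish for $t<0$. For $t\geq0$, let $G_1(t)=\exp(\ii\omega(t-s_0)_+)$ and $G_2(t)=\max(\sigma,1-\omega(t-s_1)_+)$. Put
\begin{align*}
Y(t)=(Z(t),-W(t))=-\int_0^t\EE G(s-S)\,ds,\qquad f(t)=\int_0^t\langle G,Y'\rangle\,ds.
\end{align*}
We have $W'(t)\geq G_2(t)\PP(S\leq t)$, which is at least $\sigma/2$ for $t\geq s_0$. Since $G$ is constant on $[0,s_0]$ and $\|G'\|\leq\sqrt2\,\omega$ afterwards, with $\Lambda=\omega/\sigma$ we get
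\begin{align}
\|G(t)-G(s)\|\leq3\Lambda|W(t)-W(s)|\qquad(s,t\geq0).\label{eq:wh1}
\end{align}
Write $Z'=\beta G_1'+z$, with the real number $\beta=-\mathrm{Im}\,K(\omega)/\omega$. For $t\geq s_1$ we have $|Z'+K(\omega)G_1|\leq2\sigma^2$, hence $|z|\leq3\sigma^2$. For $t\leq s_1$ we have $|Z'|\leq\PP(S\leq t)=W'$ and $|\beta G_1'|\leq\one\{t>s_0\}\leq2W'$. So $|z|\leq6W'$ almost everywhere, and in particular
\[
|\beta|\,|G_1(t)-G_1(s)|\leq|Z(t)-Z(s)|+6|W(t)-W(s)|.
\]
Together with \eqref{eq:wh1} and the monotonicity of $W$, this gives
\begin{align}
&|f(t)-f(s)-\langle G(s),Y(t)-Y(s)\rangle|\nonumber\\
&\qquad=\Big|\frac\beta2|G_1(t)-G_1(s)|^2+\int_s^t\langle G-G(s),(z,-W')\rangle\Big|\leq C\Lambda\|Y(t)-Y(s)\|^2.\label{eq:wh2}
\end{align}
Since $\langle G_1,G_1'\rangle=0$, we have $f'=\langle G_1,z\rangle-G_2W'$. As $W'(t)\to\sigma$, it follows that $f(t)\geq-5\sigma^2t-c$ for some constant $c$. Finally $Z(t)=-\EE\int_0^{(t-S)_+}G_1$, so $|Z|\leq R:=s_0+2/\omega$.

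\emph{The function.} By \eqref{eq:wh1} and \eqref{eq:wh2}, $f$ and $G$ are well defined on the closed set $Y([0,\infty))$. These two inequalities are the hypotheses of Whitney's $C^{1,1}$ extension theorem (see \cite{wells}). It provides $F_0\colon\RR^3\to\RR$ with a $C\Lambda$-Lipschitz gradient, such that $F_0\circ Y=f$ and $\nabla F_0\circ Y=G$.

Fix an integer $T>s_0$. Let $\Pi$ act coordinatewise, be the identity on the box $[-R,R]^2\times[-W(T),0]$, and take its values in this box enlarged by $R$ in each direction. We may choose it $C^2$, with first derivatives bounded by $1$ and second derivatives by $C/R$. Every point of the enlarged box is within $5R$ of $Y([0,T])$. Since $\Lambda R\geq2$, we have $\|\nabla F_0\|\leq C\Lambda R$ there. Therefore $F=F_0\circ\Pi$ is Lipschitz, its gradient is $L$-Lipschitz with $L=1+C\Lambda$, and $\nabla F\circ Y=G$ on $[0,T]$. With $x_0=0$ we have $\Delta\leq5\sigma^2T+c'$, where $c'$ does not depend on $T$.

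\emph{The algorithm.} Take $\alpha=h=1/m$, so that $L\alpha m\geq1$. For $t\leq T$,
\begin{align*}
Y(t)=-\int_0^t\nabla F(Y(s))\,\PP(S\leq t-s)\,ds.
\end{align*}
The integrand has bounded variation uniformly in $t$, so its Riemann sums have error $O(h)$. By \eqref{eq:alg}, $x_k$ equals $-h\sum_{j<k}\nabla F(x_j)\PP(S\leq t_k-t_j)$ plus a sum of martingale differences with second moment $O(h)$. The discrete Gr\"onwall lemma gives $\max_{k\leq N}\EE\|x_k-Y(t_k)\|\to0$ as $m\to\infty$. Since $\|G\|\geq1$ and $\alpha^2m\to0$, inequality \eqref{eq:rate} yields $1\leq C_*L(5\sigma^2+c'/T)$. Letting $T\to\infty$ gives
\[
1\leq CC_*(\sigma^2+\omega\sigma)\leq CC_*\epsilon,
\]
which is false for small $\epsilon$.
\end{proof}

Proposition \ref{prop:noise} is proved in Appendix \ref{app:noise}.

\section{Analysis for nonsmooth objectives}
\subsection{Definable setting}\label{sec:definable}
A map $D_f$ with closed graph and nonempty compact values is conservative for $f$ if, along every absolutely continuous curve $y$ and for almost every $t$,
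\begin{align}
(f\circ y)'(t)=\langle g,y'(t)\rangle\qquad\text{for all }g\in D_f(y(t)).\label{eq:chain}
\end{align}
The Clarke subdifferential of a locally Lipschitz definable function is a definable conservative field, and so is the field produced by backpropagation through definable blocks \cite{bolte}. We refer to \cite{dries} for o-minimal structures.

As in \cite{pauwels}, let $D=\conv(\frac1n\sum_iD_i)$ and $\crit=\{x:0\in D(x)\}$. The set $F(\crit)$ is finite \cite[Theorem 5]{bolte}. The function $\chi_L$ is $L$-Lipschitz and, by closedness of the graphs, it vanishes exactly on $\crit$. If $\chi_L(x)<\epsilon$, then $D^{\epsilon/L}(x)$ contains a vector of norm less than $\epsilon$. This is Goldstein's notion of approximate stationarity, applied to each component.

\subsection{Main results}
In this section constants may also depend on $n$, $M$ and $(f_i,D_i)_{i\leq n}$.
\begin{theorem}\label{th:nonsmooth}
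In the nonsmooth setting, under Assumptions \ref{ass:reg} and \ref{ass:pass}, there is $C$ such that for every $x_0$, every constant schedule, every $N=mT$ and every $L\geq1/(\alpha m)$,
\begin{align*}
\frac1N\sum_{k<N}\EE\chi_L(x_k)^2\leq CL\Big(\frac{\Delta m}N+\alpha m^{2/3}\Big).
\end{align*}
\end{theorem}

\begin{theorem}\label{th:as}
In the nonsmooth setting, under Assumptions \ref{ass:reg}, \ref{ass:pass} and \ref{ass:tail}, consider a polynomial schedule with $a\leq b<3a/2$. Almost surely on the event that $(x_k)$ is bounded, there is $F_\infty\in F(\crit)$ such that
\begin{align}
\frac1{m_r}\sum_{k_r\leq k<k_{r+1}}\big(\dist(x_k,\crit)+|F(x_k)-F_\infty|\big)\underset{r\to\infty}{\longrightarrow}0.\label{eq:as}
\end{align}
If $b=a$, then moreover $F(x_k)\to F_\infty$ and every accumulation point of $(x_k)$ lies in $\crit$.
\end{theorem}

\subsection{Proof of the main results}
The descent lemma is replaced by a chain rule along segments which tolerates errors in the evaluation points. Its error does not depend on the length of the segment.
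\begin{lemma}\label{lem:segment}
Let $f$ be definable, with a definable conservative field $D_f$ bounded by $M$. There is $C$ such that, for all $x,w\in\RR^p$, $\rho\geq0$, integers $J\geq0$ and vectors $g^j\in D_f(B(x+jw,\rho))$,
\begin{align*}
\Big|f(x+Jw)-f(x)-\sum_{0\leq j<J}\langle g^j,w\rangle\Big|\leq C(\rho+\|w\|).
\end{align*}
\end{lemma}
\begin{proof}
Let $\delta=\rho+\|w\|$. For $s\in\RR$, maximize $\langle g,w\rangle$ over the compact set of pairs $(y,g)$ with $\|y\|\leq\delta$ and $g\in D_f(x+sw+y)$. By definable choice, a maximizer $(y(s),g(s))$ can be selected as a definable function of $(x,w,\delta,s)$. By the monotonicity theorem and uniform finiteness \cite{dries}, $[0,J]$ splits into at most $N_0$ intervals, in whose interiors $y$ is $C^1$ with monotone coordinates. Here $N_0$ is independent of $x,w,\delta,J$.

On such an interval $(s_1,s_2)$ we have $\int\|y'\|\leq2p\delta$. Apply \eqref{eq:chain} to $s\mapsto x+sw+y(s)$ on compact subintervals. Since $f$ is $M$-Lipschitz,
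\begin{align*}
\int_{s_1}^{s_2}\langle g(s),w\rangle\,ds\leq f(x+s_2w)-f(x+s_1w)+2(1+p)M\delta.
\end{align*}
For $s\in[j,j+1]$ the vector $g^j$ is admissible, so $\langle g^j,w\rangle\leq\langle g(s),w\rangle$. Summing over the intervals gives one inequality. Selecting a minimizer gives the other.
\end{proof}

\begin{claim}\label{claim:defect}
Under Assumption \ref{ass:reg}, for every $q\geq2$ the quantity
\begin{align*}
\varepsilon_r=\max_{k_r\leq l\leq k_{r+1}}\Big|F(x_l)-F(x_{k_r})+h\sum_{k_r\leq j<l}\langle g_j,v_j\rangle\Big|
\end{align*}
satisfies $\|\varepsilon_r\|_q\leq C\alpha m^{2/3}$.
\end{claim}
\begin{proof}
Split the round into at most $2m^{1/3}$ blocks of whole epochs, each with at most $\ell=n\lceil m^{2/3}\rceil$ jobs. Consider a block starting at job $k$. Let $y_j=x_k-(j-k)hv_k$, and let $\rho=\max_j\|x_j-y_j\|$ over the block, including its right endpoint. By \eqref{eq:v} and \eqref{eq:path},
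\begin{align*}
\|\rho\|_q\leq C\alpha(\sqrt\ell+h\ell^2)\leq C\alpha m^{1/3}.
\end{align*}
Let $w=-nhv_k$, so that $\|w\|\leq C\alpha$. In epoch number $s=0,1,\ldots$ of the block, each $d_i$ is evaluated exactly once, at a point within $\rho+\|w\|$ of $x_k+sw$. Apply Lemma \ref{lem:segment} to each $f_i$ and average over $i$. For $l=k+nJ$ in the block this gives
\begin{align*}
\Big|F(y_l)-F(x_k)+h\sum_{k\leq j<l}\langle d_{i_j}(x_j),v_k\rangle\Big|\leq C(\rho+\alpha).
\end{align*}
An incomplete epoch adds at most $2M\|w\|$, so the bound holds for every $l$ in the block. Replacing $y_l$ by $x_l$ and $v_k$ by $v_j$ adds at most $M\rho+C\alpha h\ell^2$. Summing over the blocks gives a total error of $q$-norm at most $C\alpha m^{2/3}$.

Finally, the terms $h\langle\xi_j,v_j\rangle$ are martingale differences bounded by $C\alpha$. By Burkholder's inequality, their largest partial sum has $q$-norm at most $C\alpha\sqrt m$.
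\end{proof}

\begin{proof}[of Theorem \ref{th:nonsmooth}]
Summing Claim \ref{claim:defect} over $T$ rounds gives $\frac1N\sum_{k<N}\EE\langle g_k,v_k\rangle\leq\Delta/T+C\alpha m^{2/3}$. Now apply Claim \ref{claim:energy} and \eqref{eq:chi}, which holds in both settings. If $L\alpha m^{2/3}\leq1$, the remaining term satisfies $L^2\alpha^2m\leq L\alpha m^{2/3}$. Otherwise the theorem follows from $\chi_L\leq M$.
\end{proof}

For Theorem \ref{th:as} we need a version of Claim \ref{claim:energy} which forgets the distant past.
\begin{claim}\label{claim:storage}
Under Assumptions \ref{ass:reg}, \ref{ass:pass} and \ref{ass:tail}, there are $\gamma\in(0,1/2]$ and random variables $Q_k$ such that
\begin{align*}
\|u_k\|^2+\|v_k\|^2\leq CQ_k,\qquad\big|Q_{k+1}-e^{-2\gamma h}Q_k-\alpha\langle g_k,v_k\rangle\big|\leq C\alpha^2.
\end{align*}
\end{claim}
\begin{proof}
Let $\varphi_\gamma(t)=e^{\gamma t}\varphi(t)$ and $\psi=\varphi_\gamma-\varphi$, with $\gamma\leq\min(1,\gamma_0)/2$. Then $\psi(0)=0$, $\psi'(0)=\gamma\varphi(0)$ and $\int(|\psi|+|\psi''|)\leq C\gamma$. Two integrations by parts bound the cosine transform of $\psi$ by $C\gamma/(1+\omega^2)$ in absolute value. Hence, for $\gamma$ small enough,
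\begin{align*}
\int_0^\infty\varphi_\gamma(t)\cos(\omega t)\,dt\geq\frac{\kappa}{2(1+\omega^2)}\geq\frac\kappa4\int_0^\infty e^{-(1-\gamma)t}\cos(\omega t)\,dt.
\end{align*}
By Bochner's theorem, $\varphi_\gamma(|t|)-\frac\kappa4e^{-(1-\gamma)|t|}$ is a positive definite function, and so are $e^{-(1-\gamma)|t|}$ and $\varphi_\gamma(|t|)$. Set
\begin{align*}
Q_k=\frac12\sum_{j,l<k}\langle w_j,w_l\rangle\varphi_\gamma(|t_j-t_l|),\qquad w_j=\eta_jg_je^{-\gamma(t_k-t_j)}.
\end{align*}
We have $v_k=\sum_{j<k}w_j\varphi_\gamma(t_k-t_j)$ and $u_k=\sum_{j<k}w_je^{-(1-\gamma)(t_k-t_j)}$. The Cauchy--Schwarz inequality for these two kernels gives $\|v_k\|^2\leq2\varphi(0)Q_k$ and $\|u_k\|^2\leq8Q_k/\kappa$. Moreover
\begin{align*}
Q_{k+1}=e^{-2\gamma h}\big(Q_k+\alpha\langle g_k,v_k\rangle+\tfrac12\varphi(0)\alpha^2\|g_k\|^2\big).
\end{align*}
The second assertion follows since $h\alpha|\langle g_k,v_k\rangle|\leq C\alpha^2$ by \eqref{eq:v}.
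\end{proof}

\begin{proof}[of Theorem \ref{th:as}]
Fix $L$ with $L\lambda_r\geq1$ for all $r$. The bounds in Claims \ref{claim:window} and \ref{claim:defect} decay like a power of $r$, they hold for every $q$, and a round contains polynomially many intervals $I$. By the Borel--Cantelli lemma, almost surely $\varepsilon_r\to0$ and the largest $\zeta_I$ of round $r$ tends to $0$. Fix such an outcome for which $(x_k)$ is bounded.

In round $r$ put $E_k=Q_k/\lambda_r$ for $k_r\leq k\leq k_{r+1}$, and let
\[
\bar E_r=h\sum_{k_r\leq k<k_{r+1}}E_k,\qquad H_r=F(x_{k_r})+Q_{k_r}/\lambda_r.
\]
Claims \ref{claim:defect} and \ref{claim:storage} give, uniformly in $k_r\leq l\leq k_{r+1}$,
\begin{align}
F(x_l)+E_l+(1-e^{-2\gamma h})\sum_{k_r\leq k<l}E_k=H_r+o(1),\label{eq:balance}
\end{align}
where $\gamma h\leq1-e^{-2\gamma h}\leq2\gamma h$. Comparing $l=k_{r+1}$ with the other values of $l$ and averaging, we find $Q_{k_{r+1}}/\lambda_r\leq\bar E_r+O(1)$. Since $\lambda_r/\lambda_{r+1}\to1$, it follows that
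\begin{align}
H_{r+1}\leq H_r-\frac\gamma2\bar E_r+o(1).\label{eq:lyap}
\end{align}
By \eqref{eq:balance}, Claim \ref{claim:window} and $e_k\leq CE_k$, we also have
\begin{align}
h\sum_{k_r\leq k<k_{r+1}}\big(\chi_L(x_k)^2+|F(x_k)-H_r|\big)\leq C\bar E_r+o(1).\label{eq:avg}
\end{align}
The iterates are bounded and $\chi_L$ is continuous. So along any subsequence with $\bar E_r\to0$, the values $H_r$ approach the finite set $F(\crit)$. Such a subsequence exists by \eqref{eq:lyap}, because $H_r$ is bounded below. In particular $\liminf H_r$ is finite.

Suppose that $\liminf H_r<\limsup H_r$. Choose $c<c'$ strictly between them, with $[c,c']$ disjoint from $F(\crit)$. For large $r$ with $H_r\in[c,c']$, the quantity $\bar E_r$ is bounded away from zero, so $H_{r+1}<H_r$. For large $r$ with $H_r<c$, inequality \eqref{eq:lyap} gives $H_{r+1}\leq c'$. Hence $H_r\leq c'$ eventually, a contradiction.

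Thus $H_r$ has a limit $F_\infty$, and $\bar E_r\to0$ by \eqref{eq:lyap}. It follows that $F_\infty\in F(\crit)$, and \eqref{eq:avg} gives \eqref{eq:as} by compactness. If $b=a$, then $\lambda_r$ is bounded. By \eqref{eq:path} and one more use of the Borel--Cantelli lemma, almost surely
\begin{align*}
\max_{k_r\leq l\leq k_{r+1}}\|x_l-x_{k_r}\|\leq h\sum_{k_r\leq k<k_{r+1}}\|v_k\|+o(1)\leq C(\lambda_r\bar E_r)^{1/2}+o(1)\to0.
\end{align*}
So the average in \eqref{eq:as} can be replaced by a maximum.
\end{proof}

\subsection{Discussion of the obtained results}
Consider steps of order $k^{-1/2}$ in terms of the job counter. The condition $\alpha_rm_r\to0$ restricts the delays to $o(\sqrt k)$. Theorem \ref{th:as} gives the conclusion of \cite{pauwels} for delays equal to any multiple of $\sqrt k$. It gives the averaged conclusion \eqref{eq:as} for delays of order $k^\theta$ with $1/2\leq\theta<3/4$. The Lyapunov function is no longer $F$, but $F$ plus the energy stored in recent jobs. As in \cite{pauwels}, this theorem assumes bounded iterates, and criticality refers to the field $D$.

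The exponent $2/3$ comes from Claim \ref{claim:defect}, where the curvature of the path is balanced against its random fluctuation. Proposition \ref{prop:noise} suggests that the true exponent is $1/2$, as in the smooth setting. We have not proved this.

\section{Conclusion}
For independent latencies with a regular density, one inequality on the cosine transform decides whether an asynchronous incremental method keeps its rate beyond the classical step size threshold. The same inequality gives rates and convergence for nonsmooth definable sums. Three questions remain open: the sharp nonsmooth exponent, convergence without averaging when $\alpha_rm_r\to\infty$, and the case of a fixed pool of workers, where sending times depend on past latencies.

\appendix
\section{Proofs of the preliminary results}\label{app:claims}
\begin{proof}[of Claim \ref{claim:basic}]
Assumption \ref{ass:reg} gives $0<\varphi(t)=-\int_t^\infty\varphi'\leq V\PP(S>t)\leq V$. For $t\in[r-1,r]$ and $q\geq1$ we have
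\begin{align}
\sum_{t_j<t}\eta_j^q\varphi(t-t_j)\leq C\alpha^qm.\label{eq:mass}
\end{align}
For a constant schedule, this follows from $\varphi(s)\leq e^Vm\int_s^{s+h}\varphi$. For a polynomial schedule, round $r-s$ contributes at most $C\alpha_{r-s}^qm_{r-s}e^{-\gamma_0s}$, and these terms sum to at most $C\alpha_r^qm_r$.

The case $q=1$ bounds $v_k$. On $[t_k,t_{k+1}]$, the function $v$ has one jump, of size at most $V\alpha M$, and otherwise has a derivative bounded by $C\lambda M$. This proves \eqref{eq:v}.

Let $A_j=\{t_k<t_j+S_j\leq t_l\}$. Then
\begin{align}
x_l-x_k=-\int_{t_k}^{t_l}v(t)\,dt-\sum_{j<l}\eta_jg_j(\one_{A_j}-\PP(A_j)).\label{eq:split}
\end{align}
By \eqref{eq:v}, the integral is within $C\alpha Mh(l-k)\leq C\alpha M$ of $h\sum_{k\leq s<l}v_s$. The last sum is a martingale in $j$, because $g_j$ depends only on the seeds of jobs $0,\ldots,j$ and on $S_0,\ldots,S_{j-1}$. Integrating \eqref{eq:mass} gives $\sum_j\eta_j^q\PP(A_j)\leq C\alpha^q(l-k)$.

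For martingale differences $\delta_j$ in a Hilbert space, the Burkholder--Rosenthal inequality \cite{pinelis} states that
\[
\EE\Big\|\sum_j\delta_j\Big\|^q\leq C\,\EE\Big(\sum_j\EE[\|\delta_j\|^2\mid\text{past}]\Big)^{q/2}+C\sum_j\EE\|\delta_j\|^q.
\]
This yields \eqref{eq:path} without the maximum. Every partial sum is made of at most one dyadic block of each length $2^s\leq l-k$. So, for $q>2$, the maximum has $q$-norm at most
\[
\sum_s\big((l-k)2^{-s}\big)^{1/q}C\alpha M2^{s/2}\leq C\alpha M\sqrt{l-k}.
\]
The case $q=2$ follows from the case $q=4$.

For \eqref{eq:drift}, take $l=k+1$. Let $B_j=\{t_j+S_j>t_k\}$ and $\pi_j=\PP(A_j)/\PP(B_j)\leq Vh$. The vectors $g_0,\ldots,g_k$ are $\mathcal F_k$-measurable, so by independence of the latencies
\begin{align*}
\EE[x_{k+1}-x_k\mid\mathcal F_k]=-\sum_{j\leq k}\eta_jg_j\pi_j\one_{B_j}=-\int_{t_k}^{t_{k+1}}v(t)\,dt-\sum_{j\leq k}\eta_jg_j\pi_j(\one_{B_j}-\PP(B_j)).
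\end{align*}
The integral is within $Ch\alpha M$ of $hv_k$. The last sum is again a martingale in $j$, with second moment at most $VhM^2\sum_j\eta_j^2\PP(A_j)\leq Ch\alpha^2M^2$. Since $\sqrt h=h\sqrt m$, this proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[of Claim \ref{claim:energy}]
Let $K(\omega)=\EE e^{-\ii\omega S}$ and $\hat g(\omega)=\alpha\sum_{j<N}g_je^{-\ii\omega t_j}$. The function $\varphi(|t|)$ is continuous and integrable, and its Fourier transform $2\,\mathrm{Re}\,K$ is nonnegative. Fourier inversion therefore applies, and
\begin{align*}
Q:=\alpha\sum_{k<N}\langle g_k,v_k\rangle+\frac{\varphi(0)\alpha^2}2\sum_{k<N}\|g_k\|^2=\frac{\alpha^2}2\sum_{j,k<N}\langle g_j,g_k\rangle\varphi(|t_j-t_k|)=\frac1{2\pi}\int\mathrm{Re}\,K\,\|\hat g\|^2d\omega.
\end{align*}
Integration by parts gives $|K(\omega)|\leq\min(1,2V/|\omega|)$. By passivity, $|K|^2+(1+\omega^2)^{-1}\leq C\,\mathrm{Re}\,K$. On $[0,T]$, the functions $v$ and $u$ agree with those whose Fourier transforms are $K\hat g$ and $\hat g/(1+\ii\omega)$. Plancherel's theorem gives $\int_0^T(\|u\|^2+\|v\|^2)\leq CQ$.

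The bound \eqref{eq:v} also holds for $u$, which is the case $\varphi(t)=e^{-t}$. Hence $\frac1N\sum_{k<N}e_k\leq CQ/(\lambda T)+C\alpha M^2$. The claim follows from
\[
0\leq\frac{Q}{\lambda T}\leq\frac1N\sum_{k<N}\langle g_k,v_k\rangle+\frac V2\alpha M^2.
\]
\end{proof}

\begin{proof}[of Claim \ref{claim:window}]
If $L\alpha\sqrt{nm}>1/2$, take one interval and $\zeta_I=M$. Otherwise let $w=\lceil m/\sqrt{L\lambda}\rceil\leq m$. Since $L\lambda\geq1$ and $n\leq m$,
\begin{align}
\frac1w\leq\frac{\sqrt{L\lambda}}m\leq L^2\alpha^2m\leq\frac14,\qquad\frac{n^2}{w^2}\leq nL^2\alpha^2m.\label{eq:w}
\end{align}
Split the round into intervals with between $w$ and $2w$ jobs. Let $I$ be one of them, and let $e_I$ be the mean of $e_k$ over $I$. By \eqref{eq:path}, the diameter $\rho$ of $\{x_k:k\in I\}$ satisfies
\begin{align*}
\rho\leq2hw\sqrt{\lambda e_I}+\rho'\leq C\sqrt{e_I/L}+\rho',\qquad\|\rho'\|_q\leq C\alpha M\sqrt m.
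\end{align*}

Give the $j$-th job of $I$, for $0\leq j<|I|$, a weight proportional to $j(|I|-1-j)$. These weights $\theta_k$, normalized to sum to one and extended by zero, vanish at both ends of $I$. They satisfy $\theta_k\leq C/w$ and $|\theta_k-\theta_{k-1}|\leq C/w^2$. From $\alpha g_k=e^hu_{k+1}-u_k$ and $h\leq1/w$ we get
\begin{align*}
\Big\|\sum_k\theta_kg_k\Big\|=\frac1\alpha\Big\|\sum_{k\in I}(e^h\theta_{k-1}-\theta_k)u_k\Big\|\leq\frac{C\sqrt{\lambda e_I}}{\alpha w}\leq C\sqrt{Le_I}.
\end{align*}
The noise satisfies $\|\sum_k\theta_k\xi_k\|_q\leq CM/\sqrt w$. The partial sums of $\one\{i_k=i\}-1/n$ are bounded by $1$, so by Abel summation each index $i$ receives total weight $1/n+O(1/w)$. Hence $\sum_k\theta_kd_{i_k}(x_k)$ is within $CnM/w$ of $D^\rho(x_l)$, for every $l\in I$. The claim follows from the definition of $\chi_L$ and \eqref{eq:w}, with $\zeta_I=L\rho'+\|\sum_k\theta_k\xi_k\|+CnM/w$.
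\end{proof}

\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}
Here $F^*=0$ and $1\leq|g_k|\leq3$. Let $z_k=x_0-\alpha\sum_{j<k}g_j$, and let $P_k$ be the number of jobs $j\leq k$ pending at time $t_k$. Then $|x_k-z_k|\leq3\alpha P_k$. The variable $P_k$ is a sum of independent Bernoulli variables, and its mean tends to $1/\pi\in[m,m+1]$, where $\pi=1-e^{-h}$. Given $\mathcal F_k$, the pending jobs return in $(t_k,t_{k+1}]$ independently, each with probability $\pi$. So
\[
\EE[x_{k+1}-x_k\mid\mathcal F_k]=-\pi(x_k-z_k+\alpha g_k).
\]

Let $b_k=F(x_{k+1})-F(x_k)-F'(x_k)(x_{k+1}-x_k)\geq0$, and let $U_k=\EE[F(x_k)+\pi z_k^2/(2\alpha)]$. We have $\EE[z_{k+1}^2-z_k^2]\geq-2\alpha\EE[z_kF'(x_k)]$, as well as $xF'(x)\leq2F(x)$ and $F'(x)^2\leq2F(x)$. Therefore
\begin{align}
\EE b_k\leq U_{k+1}-U_k+4h\,\EE F(x_k).\label{eq:bup}
\end{align}

If $|x_k|\leq1/2$ and $m/2\leq P_k\leq2m$, then exactly one job returns with conditional probability at least $e^{-2}/4$. In that case $\alpha\leq|x_{k+1}-x_k|\leq1/2$, so $b_k\geq\alpha^2/2$. For $m\geq m_0$ and $k$ large, Chebyshev's inequality shows that the condition on $P_k$ fails with probability at most $1/2$. Also $\PP(|x_k|>1/2)\leq8\EE F(x_k)$. Thus
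\begin{align}
\EE b_k\geq\frac{e^{-2}\alpha^2}8\Big(\frac12-8\EE F(x_k)\Big).\label{eq:blow}
\end{align}

It remains to control the boundary term in \eqref{eq:bup}. If $|z_k|\geq1+3\alpha P_k$, then $F'(x_k)$ is the sign of $z_k$. A second order expansion of $|z|^3$, together with $\sup_k\EE P_k^2<\infty$, gives
\[
\EE|z_{k+1}|^3\leq\EE|z_k|^3-2\alpha\EE z_k^2+C',
\]
with $C'$ depending on $\alpha$ and $m$. So the Ces\`aro means of $\EE z_k^2$ are bounded, and $U_N$ is bounded along a subsequence. Average \eqref{eq:bup} and \eqref{eq:blow} along it. The upper limit $\bar F$ in the statement then satisfies $e^{-2}\alpha^2(1/2-8\bar F)\leq32h\bar F$, which gives $\bar F\geq c\min(1,\alpha^2m)$.\hfill$\Box$

\end{document}
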